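\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assum}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\m}[1]{\mathbf{#1}}
\newcommand{\xb}{\bar{\mathbf{x}}}
\newcommand{\tr}{^{\mathsf T}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\Cc}{\mathcal{C}}

\title{A Short Proof of the Optimal Last-Iterate Rates for the\\ Projected Decentralized Stochastic Subgradient Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

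\begin{abstract}
Wu, Yin, Dai, and Wang recently proved that the projected decentralized stochastic subgradient (PDSG) method with a cooldown stepsize has expected error $\Oh(1/\sqrt T)$ for convex objectives, and $\Oh(1/T)$ for a strongly convex aggregate objective, at the last iterate of every node. We give a short, self-contained proof. A single inequality for the network average is telescoped along a moving reference point, following the centralized technique of Zamani--Glineur and Liu--Zhou. The consensus errors then enter only through a weighted sum, and monotonicity of the stepsizes alone makes the weights grow slowly enough for the network contraction to absorb them. This yields a last-iterate bound for every nonincreasing schedule, from which both rates follow. In particular, the long-range variation condition of the original theorem can be dropped. When that condition is imposed, our argument also gives the original explicit constants.
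\end{abstract}

\noindent\textbf{Key words.} decentralized optimization, stochastic subgradient method, last-iterate convergence, cooldown stepsize

\smallskip
\noindent\textbf{MSC codes.} 90C15, 90C25, 65K05

\section{Introduction}\label{sec:intro}

Let $n$ nodes be linked by a fixed network, and let node $i$ hold a convex function $f_i:\R^d\to\R$ that need not be smooth. The nodes cooperate to solve
\begin{equation}\label{problem}
\min_{\m z\in\Omega}\;F(\m z):=\frac1n\sum_{i=1}^n f_i(\m z)
\end{equation}
over a closed convex set $\Omega\subseteq\R^d$. We suppose that a minimizer $\m z^*$ exists and put $F^*=F(\m z^*)$. In the projected decentralized stochastic subgradient (PDSG) method \cite{NO,RNV}, every node mixes the iterates of its neighbors, moves against a stochastic subgradient $\m g_i^t$ of $f_i$, and projects onto $\Omega$:
\begin{equation}\label{update}
\m x_i^{t+1}=\mathcal P_\Omega\Big[\sum_{j=1}^n\tilde W_{ij}\m x_j^t-\alpha_t\m g_i^t\Big].
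\end{equation}

At the horizon $T$, the point in the hands of node $i$ is $\m x_i^T$. With stepsizes of order $1/\sqrt t$ or $1/t$, its error can exceed the optimal rate by a factor $\log T$, even when $n=1$ \cite{HLPR}. Wu, Yin, Dai, and Wang \cite[Theorem 4.10]{WYDW} removed this factor for a class of multistage schedules, called cooldown stepsizes, that extends the centralized schedule of Jain et al.~\cite{JNN}.

Theirs is the only proof of this theorem that we know. It first shows that the consensus error is $\Oh(\alpha_t)$ at every time, which needs a condition on long-range stepsize ratios. It then selects a best iterate, or anchor, in each stage and compares consecutive anchors. Finally, it bounds the first anchor by suffix averaging, separately for the two problem classes. This raises the question: \emph{can both rates be read off from one telescoping sum, without anchors and without an $\Oh(\alpha_t)$ consensus bound?}

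\paragraph{Contributions.}
We show that they can. Table~\ref{tab} compares the two proofs.

First, we prove a last-iterate bound for every nonincreasing schedule (Theorem~\ref{thm:general}). A one-step inequality for the network average, with an error linear in the consensus error, is summed with weights $\theta_t=\alpha_t/(\alpha_t+\dots+\alpha_{T-1})$. The key observation is that
\[
\theta_{t+k}\le(k+1)\,\theta_t,
\]
however quickly the stepsizes fall. The slow variation that \cite{WYDW} requires of the stepsizes is needed only for these weights, and for them it is automatic.

Second, we deduce both cooldown rates (Theorem~\ref{thm:main}) by estimating one deterministic sum and the distance to $\m z^*$ at one time. The long-range condition \cite[Assumption 4.2]{WYDW} is not used, so the theorem covers strictly more schedules (Remark~\ref{rem:more}). Under that condition we also recover the explicit constants of \cite{WYDW} (Proposition~\ref{prop:constants}). The proofs rely only on elementary facts about convex functions and projections.

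\begin{table}[t]
\centering\small
\caption{Comparison with the proof of Wu et al.~\cite{WYDW}.}\label{tab}
\smallskip
\begin{tabular}{lll}
\toprule
Step & Wu et al.~\cite{WYDW} & This paper\\
\midrule
Consensus error & $\Oh(\alpha_t)$ at every time & bounded in a weighted sum\\
Long-range condition & assumed & not needed\\
Reaching time $T$ & chain of anchors, one per stage & one telescoping sum\\
Initial phase & distance bound and suffix averaging & distance bound\\
\bottomrule
\end{tabular}
\end{table}

\paragraph{Related work.}
\textbf{Decentralized convex optimization.}
Treating the projection as a perturbation of size $\Oh(\alpha_t)$, and summing the resulting geometric convolution by exchanging the order of summation, are classical devices \cite{NOP,RNV}. We use both.

\noindent\textbf{Nonergodic decentralized methods.}
Dong et al.~\cite{Dong} obtained last-iterate rates with a logarithmic factor for a proximal method on directed networks. The optimal rates for PDSG and the cooldown framework are due to \cite{WYDW}. The sequel \cite{WYD} proves an $\Oh(\log T/T)$ rate with unbounded subgradients.

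\noindent\textbf{Centralized last-iterate convergence.}
Shamir and Zhang \cite{SZ} used past iterates as reference points, and Jain et al.~\cite{JNN} combined this idea with a dyadic schedule. The moving reference point is due to Zamani and Glineur \cite{ZG}. Liu and Zhou \cite{LZ} adapted it to stochastic methods and obtained bounds in terms of tail sums of the stepsizes; see also \cite{DCMM}. We use their reference sequence, and for $n=1$ Theorem~\ref{thm:general} is their bound up to constants. Condat and Richt\'arik \cite{CR} use a closely related Moreau-envelope potential, an interpretation they trace to Grimmer and Shen. The linear weights in our strongly convex case follow Lacoste-Julien et al.~\cite{LSB}. What we add is the control of the network error inside this argument.

\paragraph{Organization.}
Section~\ref{sec:prelim} states the assumptions. Section~\ref{sec:general} proves the general bound, Section~\ref{sec:cooldown} applies it to cooldown stepsizes, and Section~\ref{sec:conclusion} concludes. Appendix~\ref{app} serves only to match the constants of \cite{WYDW}.

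\paragraph{Notation.}
The Euclidean norm is $\|\cdot\|$. For square-integrable random stacks $\m v=[\m v_1;\dots;\m v_n]$ and $\m w=[\m w_1;\dots;\m w_n]$ with blocks in $\R^d$, put
\[
\langle\m v,\m w\rangle:=\frac1n\sum_{i=1}^n\E[\m v_i\tr\m w_i],\qquad
|\m v|:=\langle\m v,\m v\rangle^{1/2},\qquad
\bar{\m v}:=\frac1n\sum_{i=1}^n\m v_i .
\]
A random vector $\m u\in\R^d$ is identified with the stack $[\m u;\dots;\m u]$, so that $|\m u|^2=\E\|\m u\|^2$ and $\langle\m v,\m u\rangle=\langle\bar{\m v},\m u\rangle$. The maps $\m v\mapsto\bar{\m v}$ and $\m v\mapsto\m v-\bar{\m v}$ are then complementary orthogonal projections.

\section{Preliminaries}\label{sec:prelim}

\begin{definition}\label{def:mix}
A mixing matrix is an entrywise nonnegative, doubly stochastic matrix $\tilde{\m W}\in\R^{n\times n}$ such that $\sigma:=\|\tilde{\m W}-n^{-1}\m 1\m 1\tr\|_2<1$.
\end{definition}

This includes the symmetric matrices on connected graphs considered in \cite{WYDW}. The matrix $\m W:=\tilde{\m W}\otimes\m I_d$ maps $\Omega^n$ into itself, preserves network averages, and satisfies
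\begin{equation}\label{contraction}
|\m W\m v-\bar{\m v}|\le\sigma|\m v-\bar{\m v}|.
\end{equation}

Throughout, PDSG is run with a mixing matrix and deterministic stepsizes $\alpha_t>0$ from a square-integrable point $\m x^1\in\Omega^n$. Let $\mathcal F_t$ be generated by $\m x^1,\m g^1,\dots,\m g^{t-1}$. The following assumption is implied by \cite[Assumption 2.3]{WYDW}.

\begin{assum}\label{as:oracle}
Every $f_i$ is $G$-Lipschitz on $\Omega$. For all $i$ and $t$, almost surely, $\E[\m g_i^t\mid\mathcal F_t]\in\partial f_i(\m x_i^t)$ and $\E[\|\m g_i^t\|^2\mid\mathcal F_t]\le G^2$.
\end{assum}

In particular $|\m g^t|\le G$, and by induction all iterates are square-integrable. We track
\[
r_t:=|\xb^t-\m z^*|^2,\qquad e_t:=|\m x^t-\xb^t|,\qquad \delta_t:=e_t+G\alpha_t .
\]

\section{A last-iterate bound with nonincreasing stepsizes}\label{sec:general}

The first lemma says that the network average obeys the basic inequality of a proximal step, up to an error $3G\delta_t$.

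\begin{lemma}\label{lem:step}
Under Assumption~\ref{as:oracle}, for every $t$ and every square-integrable, $\mathcal F_t$-measurable $\m u\in\Omega$,
\begin{align}
e_{t+1}&\le\sigma e_t+G\alpha_t,\label{consensus}\\
\E[F(\xb^{t+1})-F(\m u)]&\le\frac{|\xb^t-\m u|^2-|\xb^{t+1}-\m u|^2}{2\alpha_t}+3G\delta_t.\label{step}
\end{align}
\end{lemma}

\begin{proof}
Write \eqref{update} as $\m x^{t+1}=\m W\m x^t-\alpha_t(\m g^t+\m h)$, which defines the projection residual $\m h$. Since $\m W\m x^t\in\Omega^n$, the nonexpansiveness, nearest-point property, and variational inequality of the projection give, respectively,
\begin{equation}\label{projection}
|\m x^{t+1}-\m W\m x^t|\le G\alpha_t,\qquad |\m h|\le G,\qquad \langle\m h,\m x^{t+1}-\m u\rangle\ge0 .
\end{equation}
Apply the two orthogonal projections to $\m x^{t+1}-\m W\m x^t$. One gives $|\xb^{t+1}-\xb^t|\le G\alpha_t$, and the other, with \eqref{contraction}, gives \eqref{consensus}. Hence both $|\m x^t-\xb^{t+1}|$ and $|\m x^{t+1}-\xb^{t+1}|$ are at most $\delta_t$. By Cauchy--Schwarz, conditioning on $\mathcal F_t$, and Lipschitz continuity,
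\begin{align*}
\langle\m h,\xb^{t+1}-\m u\rangle&\ge\langle\m h,\m x^{t+1}-\m u\rangle-G\delta_t\ge-G\delta_t,\\
\langle\m g^t,\xb^{t+1}-\m u\rangle&\ge\langle\m g^t,\m x^t-\m u\rangle-G\delta_t
\ge\frac1n\sum_{i=1}^n\E[f_i(\m x_i^t)-f_i(\m u)]-G\delta_t\\
&\ge\E[F(\xb^{t+1})-F(\m u)]-2G\delta_t .
\end{align*}
The network average of $\alpha_t(\m g^t+\m h)$ is $\xb^t-\xb^{t+1}$, so
\[
|\xb^t-\m u|^2-|\xb^{t+1}-\m u|^2\ge2\langle\xb^t-\xb^{t+1},\xb^{t+1}-\m u\rangle=2\alpha_t\langle\m g^t+\m h,\xb^{t+1}-\m u\rangle .
\]
Inserting the two lower bounds proves \eqref{step}.
\end{proof}

The errors $\delta_t$ can be summed against any weights that grow at most linearly.

\begin{lemma}\label{lem:weights}
Under Assumption~\ref{as:oracle}, let $w_a,\dots,w_b\ge0$ satisfy $w_{t+k}\le(k+1)w_t$ whenever $a\le t\le t+k\le b$. Then
\[
\sum_{t=a}^b w_t\delta_t\le\frac1{(1-\sigma)^2}\Big(w_ae_a+3G\sum_{t=a}^b w_t\alpha_t\Big).
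\]
\end{lemma}

\begin{proof}
By \eqref{consensus}, $\delta_t\le\sigma^{t-a}e_a+G\sum_{\ell=a}^{t-1}\sigma^{t-1-\ell}\alpha_\ell+G\alpha_t$, where $0^0=1$. Multiply by $w_t$ and sum over $t$. The coefficient of $e_a$ is at most $w_a\sum_{k\ge0}(k+1)\sigma^k=w_a/(1-\sigma)^2$. The coefficient of $G\alpha_\ell$ is at most $w_\ell\big(1+\sum_{k\ge0}(k+2)\sigma^k\big)\le3w_\ell/(1-\sigma)^2$.
\end{proof}

For a horizon $T\ge2$ and $1\le t<T$, define
\[
S_t:=\sum_{k=t}^{T-1}\alpha_k,\qquad S_T:=0,\qquad \theta_t:=\frac{\alpha_t}{S_t}\in(0,1],\qquad \kappa:=\frac{3+\sqrt n}{(1-\sigma)^2}.
\]

\begin{theorem}\label{thm:general}
Let Assumption~\ref{as:oracle} hold and let $\alpha_1\ge\dots\ge\alpha_{T-1}>0$. For every node $i$ and every $1\le m<T$,
\begin{equation}\label{general}
\E[F(\m x_i^T)]-F^*\le\frac{r_m}{2S_m}+\kappa G\Big(\theta_me_m+3G\sum_{t=m}^{T-1}\frac{\alpha_t^2}{S_t}\Big).
\end{equation}
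\end{theorem}

\begin{proof}
Following \cite{ZG,LZ}, set $\m u^m:=\m z^*$ and $\m u^{t+1}:=(1-\theta_t)\m u^t+\theta_t\xb^{t+1}$. Each $\m u^t$ is square-integrable, $\mathcal F_t$-measurable, and in $\Omega$. Also $\m u^T=\xb^T$, because $\theta_{T-1}=1$.

Let $V_t:=|\xb^t-\m u^t|^2/(2S_t)$ for $t<T$ and $V_T:=0$. Since $\xb^{t+1}-\m u^{t+1}=(S_{t+1}/S_t)(\xb^{t+1}-\m u^t)$, we have $V_{t+1}\le|\xb^{t+1}-\m u^t|^2/(2S_t)$. Convexity and \eqref{step} therefore give
\[
\E[F(\m u^{t+1})-F(\m u^t)]\le\theta_t\,\E[F(\xb^{t+1})-F(\m u^t)]\le V_t-V_{t+1}+3G\theta_t\delta_t .
\]
Both sides telescope:
\begin{equation}\label{telescope}
\E[F(\xb^T)]-F^*\le\frac{r_m}{2S_m}+3G\sum_{t=m}^{T-1}\theta_t\delta_t .
\end{equation}
Moreover, $\E[F(\m x_i^T)-F(\xb^T)]\le G\sqrt n\,e_T\le G\sqrt n\,\theta_{T-1}\delta_{T-1}$ by \eqref{consensus}. Thus \eqref{telescope} holds for $\m x_i^T$ with $3+\sqrt n$ in place of $3$.

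Finally, monotonicity of the stepsizes gives, for $t\le t+k<T$,
\begin{equation}\label{key}
\frac1{\theta_t}\le\frac{k\alpha_t+S_{t+k}}{\alpha_t}\le k+\frac1{\theta_{t+k}}\le\frac{k+1}{\theta_{t+k}} .
\end{equation}
So Lemma~\ref{lem:weights} applies with $w_t=\theta_t$, and \eqref{general} follows.
\end{proof}

\section{Order-optimal last-iterate rates with cooldown stepsizes}\label{sec:cooldown}

We recall the schedules of \cite{WYDW}. Integers $0=T_0<T_1<\dots<T_{K+1}=T$ divide the horizon into segments of lengths $\Delta_j:=T_{j+1}-T_j$. On segment $j$, a base stepsize $\gamma_t$ is multiplied by a coefficient $p_j$:
\begin{equation}\label{cooldown}
\alpha_t=p_j\gamma_t,\qquad T_j<t\le T_{j+1},\quad 0\le j\le K .
\end{equation}
Here $\gamma_t=ct^{-q}$, with $(c,q)=(\alpha,\frac12)$ for some $\alpha>0$ in the convex case and $(c,q)=(2/\mu,1)$ in the strongly convex case. The next assumption is \cite[Assumption 4.1]{WYDW}.

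\begin{assum}[Cooldown structure]\label{as:cool}
For constants $0<c_-\le c_+<1$, $D\ge1$, $\rho\in(0,1)$, and $M$ that do not depend on $T$,
\begin{gather*}
1=p_0>p_1>\dots>p_K>0,\qquad \sum_{j=0}^Kp_j\le M,\qquad c_-T\le T_1\le c_+T,\qquad \Delta_K=1,\\
p_{j+1}\ge\rho p_j\quad\text{and}\quad\Delta_j\le D\Delta_{j+1}\qquad(0\le j<K).
\end{gather*}
\end{assum}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{as:oracle} and~\ref{as:cool} hold, let $T\ge2$, and run PDSG with the stepsizes \eqref{cooldown}. Put $B:=D(4^q+M)/(\rho c_-^{2q})$. Every node $i$ satisfies the following bounds.

\smallskip\noindent\textbf{Convex case:} If $\operatorname{diam}(\Omega)\le R$ and $\gamma_t=\alpha/\sqrt t$, then
\[
\E[F(\m x_i^T)]-F^*\le\Big(\frac{R^2}{\alpha\sqrt{c_-}}+3\kappa BG^2\alpha\Big)\frac1{\sqrt T}+\frac{4\kappa GR}{c_-T}.
\]
\textbf{Strongly convex case:} If $F$ is $\mu$-strongly convex on $\Omega$ and $\gamma_t=2/(\mu t)$, then
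\[
\E[F(\m x_i^T)]-F^*\le\Big(\frac{44}{c_-}+6B\Big)\frac{\kappa G^2}{\mu T}.
\]
\end{theorem}

\begin{proof}
The stepsizes are nonincreasing. We apply Theorem~\ref{thm:general} with $m=\lceil T_1/2\rceil$, so that $c_-T/2\le m\le T_1<T$.

Let $t<T$ lie in segment $j$. Then $j<K$, and keeping only the next segment gives
\begin{equation}\label{tail}
S_t\ge\sum_{k=t+1}^T\alpha_k\ge\Delta_{j+1}p_{j+1}\gamma_T\ge\frac\rho D\,\Delta_jp_j\gamma_T .
\end{equation}
Since $\alpha_t=p_j(T/t)^q\gamma_T$, it follows that $\alpha_t^2/S_t\le(D/\rho)(T/t)^{2q}\gamma_T\,p_j/\Delta_j$. For $t\ge m$ we have $T/t\le2/c_-$ on segment $0$ and $T/t\le1/c_-$ on the others. Summing yields
\begin{equation}\label{cost}
\sum_{t=m}^{T-1}\frac{\alpha_t^2}{S_t}\le B\gamma_T .
\end{equation}
Also $S_m\ge\sum_{t=m}^{T_1}\gamma_t\ge T_1\gamma_{T_1}/2$ and $\gamma_m\le2\gamma_{T_1}$, so $\theta_m\le4/T_1$. Thus \eqref{general} becomes
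\begin{equation}\label{reduced}
\E[F(\m x_i^T)]-F^*\le\frac{r_m}{T_1\gamma_{T_1}}+\frac{4\kappa Ge_m}{c_-T}+3\kappa BG^2\gamma_T .
\end{equation}

\noindent$\bullet$ \textbf{Convex case:} Here $r_m+e_m^2=|\m x^m-\m z^*|^2\le R^2$ and $T_1\gamma_{T_1}\ge\alpha\sqrt{c_-T}$, so \eqref{reduced} gives the claim.

\smallskip\noindent$\bullet$ \textbf{Strongly convex case:} On $\Omega$ we have $\frac\mu2\|\m z-\m z^*\|^2\le F(\m z)-F^*\le G\|\m z-\m z^*\|$. Hence $r_t+e_t^2\le(2G/\mu)^2$ for all $t$, and \eqref{step} with $\m u=\m z^*$ gives
\[
(t+2)\,r_{t+1}\le t\,r_t+12G\delta_t/\mu\qquad(t<m).
\]
Multiply by $t+1$ and telescope:
\begin{equation}\label{distance}
m(m+1)\,r_m\le\frac{8G^2}{\mu^2}+\frac{12G}\mu\sum_{t=1}^{m-1}(t+1)\delta_t\le\frac{144\,G^2m}{\mu^2(1-\sigma)^2}.
\end{equation}
The last step is Lemma~\ref{lem:weights} with $w_t=t+1$, for which $w_1e_1\le4G/\mu$ and $w_t\alpha_t\le4/\mu$. Since $\kappa\ge4/(1-\sigma)^2$, the first term of \eqref{reduced} is $\mu r_m/2\le36\kappa G^2/(\mu c_-T)$. The second is at most $8\kappa G^2/(\mu c_-T)$, and the third equals $6\kappa BG^2/(\mu T)$.
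\end{proof}

The companion result for unbounded domains \cite[Corollary 4.11]{WYDW} follows in the same way, again without the long-range condition.

\begin{corollary}\label{cor:unbounded}
Let Assumptions~\ref{as:oracle} and~\ref{as:cool} hold, let $T\ge2$, and take $\gamma_t\equiv\alpha/\sqrt T$ in \eqref{cooldown}. For every node $i$,
\[
\E[F(\m x_i^T)]-F^*\le\Big(\frac{r_1}{2\alpha c_-}+\frac{3\kappa DMG^2\alpha}\rho\Big)\frac1{\sqrt T}+\frac{\kappa Ge_1}{c_-T}.
\]
\end{corollary}

\begin{proof}
We have $S_1\ge c_-T\gamma_T$, and \eqref{tail} gives $\sum_{t<T}\alpha_t^2/S_t\le DM\gamma_T/\rho$. Take $m=1$ in \eqref{general}.
\end{proof}

\begin{remark}\label{rem:more}
With $\pi_t:=\alpha_t/\gamma_t$, the additional hypothesis \cite[Assumption 4.2]{WYDW} reads
\begin{equation}\label{longrange}
\pi_\ell/\pi_t\le C_p(1+t-\ell)^s\qquad(1\le\ell\le t\le T),
\end{equation}
where $C_p\ge1$ and $s\ge0$ do not depend on $T$. It does not follow from Assumption~\ref{as:cool}. For $T=2^{k+1}\ge4$, take segments of lengths $2^{k-1},\dots,2,1$, followed by $2^k+1$ segments of length one, and let $p_j=2^{-j}$. Assumption~\ref{as:cool} holds with $c_\pm=1/4$, $D=M=2$, and $\rho=1/2$, but $\pi_{T/2}/\pi_T=2^{T/2}$.

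For this schedule the estimate $e_t=\Oh(\alpha_t)$ can itself fail. Take two nodes with $f_1(z)=z$, $f_2(z)=-z$, exact gradients, and a mixing matrix with second eigenvalue $\sigma>1/2$. Start at $0$, with $\Omega=\{z\in\R:\|z\|\le\alpha_1/(1-\sigma)\}$. The projection is never active and \eqref{consensus} is an equality with $G=1$, so $e_T\ge\sigma^{T/2}\alpha_{T/2}\ge(2\sigma)^{T/2}\alpha_T$.
\end{remark}

\begin{remark}
Theorem~\ref{thm:general} does not need segments. For the linear decay $\alpha_t=\alpha(T-t)/T^{3/2}$ of \cite{ZG,DCMM}, we have $\theta_t=2/(T-t+1)$, $S_1\ge\alpha\sqrt T/4$, and $\sum_{t<T}\alpha_t^2/S_t\le2\alpha/\sqrt T$. Taking $m=1$ gives the rate $\Oh(1/\sqrt T)$ at every node, whether or not $\Omega$ is bounded.
\end{remark}

\section{Conclusion}\label{sec:conclusion}

The optimal last-iterate rates of PDSG follow from a one-step inequality for the network average, one telescoping sum, and the elementary estimate \eqref{key}. The schedule is charged through the sum $\sum_t\alpha_t^2/S_t$, as in the centralized theory, and the network asks nothing of it beyond monotonicity. We do not claim that the dependence of $\kappa$ on $n$ and $\sigma$ is optimal.

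\appendix
\section{The explicit constants of Wu et al.}\label{app}

The constants in \cite[Theorem 4.10]{WYDW} are expressed through a number $\Cc$, denoted there by $\Cc_{\rm mod}$, such that
\begin{equation}\label{pointwise}
\E\|\m x_i^t-\xb^t\|^2\le\Cc\alpha_t^2\qquad\text{for all $i$ and all $t\le T$.}
\end{equation}
Under \eqref{longrange} such a number exists independently of $T$. Indeed, $\alpha_\ell/\alpha_t\le C_p(1+t-\ell)^{s+q}$, so unrolling \eqref{consensus} gives
\[
\frac{e_t}{\alpha_t}\le C_p\Big(\frac{e_1}{c}\,\sigma^{t-1}t^{s+q}+G\sum_{k\ge1}\sigma^{k-1}(1+k)^{s+q}\Big).
\]
The right side is bounded uniformly in $t$ and $T$, and $\E\|\m x_i^t-\xb^t\|^2\le ne_t^2$.

We treat every $\Cc\ge5G^2$ that satisfies \eqref{pointwise}. This includes the value chosen in \cite[Appendix B]{WYDW}: in the notation used there, it is at least $c_\alpha^2\bar C\,\Gamma_a(\lambda)$, where $c_\alpha^2\ge(\alpha_1/\alpha_2)^2\ge2$, $\bar C\ge G^2$, and $\Gamma_a(\lambda)\ge\sum_{k\ge0}(k+1)2^{-k}=4$.

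For any $\tau>0$, put $K_{\rm mod}:=(5\tau\Cc+(1+2/\tau)G^2)/2$, $Q:=2K_{\rm mod}+\Cc$, and $Q_{\rm sc}:=\max\{2G^2+\Cc,\,Q+\Cc\}$. The constants of \cite{WYDW} are
\begin{align*}
C_{\rm cvx}&=\frac{R^2}{\alpha\sqrt{c_-}}+\alpha\Big[\frac{2K_{\rm mod}\ln3}{\sqrt{c_-}}+\frac{(D+1)(2+M)Q}{2\rho c_-}+G\sqrt\Cc\Big],\\
C_{\rm sc}&=\frac{2Q_{\rm sc}(1+\ln2)+4K_{\rm mod}}{\mu c_-}+\frac2\mu\Big[\frac{(D+1)(4+M)Q}{2\rho c_-^2}+G\sqrt\Cc\Big].
\end{align*}

\begin{proposition}\label{prop:constants}
In the setting of Theorem~\ref{thm:main}, let \eqref{pointwise} hold with $\Cc\ge5G^2$. Then $\E[F(\m x_i^T)]-F^*$ is at most $C_{\rm cvx}/\sqrt T$ in the convex case and at most $C_{\rm sc}/T$ in the strongly convex case.
\end{proposition}

\begin{proof}
The arithmetic--geometric mean inequality gives $Q\ge2G\sqrt{10\,\Cc}+G^2+\Cc\ge6G(\sqrt\Cc+G)$. Hence $3G\delta_t\le Q\alpha_t/2$. With $m=\lceil T_1/2\rceil$, the bounds \eqref{telescope} and \eqref{cost}, together with \eqref{pointwise} at $t=T$, yield
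\[
\E[F(\m x_i^T)]-F^*\le\frac{r_m}{T_1\gamma_{T_1}}+\Big[\frac{D(4^q+M)Q}{2\rho c_-^{2q}}+G\sqrt\Cc\Big]\gamma_T .
\]
In the convex case this is at most $C_{\rm cvx}/\sqrt T$ term by term.

In the strongly convex case, the first inequality in \eqref{distance} gives $m(m+1)r_m\le8Qm/\mu^2$, so the first term above is at most $8Q/(\mu c_-T)$. The first summand of $C_{\rm sc}$ is at least $3Q/(\mu c_-)$. Since $M\ge1$, the factor $D+1$ in place of $D$ contributes a further $(4+M)Q/(\mu\rho c_-^2)\ge5Q/(\mu c_-)$. Together these cover the first term.
\end{proof}

\end{document}
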